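\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\EFP}{EFP}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\CBP}{CBP}
\newcommand{\costs}{{\mathbf c}}
\newcommand{\bids}{{\mathbf b}}
\newcommand{\allocs}{{\mathbf x}}
\newcommand{\wts}{{\mathbf w}}
\newcommand{\quants}{{\mathbf q}}
\newcommand{\feas}{{\mathcal F}}
\newcommand{\alg}{{\mathcal A}}
\newcommand{\event}{{\mathcal E}}
\newcommand{\dev}{\costs^{i,\ell}}
\newcommand{\ind}[1]{{\mathbf 1}[#1]}
\newcommand{\prob}[2][]{\mathbf{Pr}_{#1}\!\left[#2\right]}
\newcommand{\expect}[2][]{\mathbf{E}_{#1}\!\left[#2\right]}

\begin{document}

\title{\Large A Constant-Factor Prior-free Procurement Auction\\
for Monopoly-free Permutation Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
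\maketitle

\begin{abstract}
 We give a prior-free auction for a buyer who must hire a feasible
 team.  It applies to every set system in which no agent is
 indispensable and extra agents may be hired, and it uses the set
 system only through an arbitrary $\alpha$-approximation algorithm for
 the cheapest team.  The auction is universally truthful and always
 feasible.  When arbitrary positive costs are assigned to the roles of
 the set system by a uniformly random permutation, its expected
 payment is $O(\alpha)$ times an envy-free benchmark, namely the
 payment of the best rank-based auction in hindsight.  When costs are
 i.i.d.\ from any regular distribution, its expected payment is
 $O(\alpha)$ times that of the Bayesian optimal auction.  The constants
 are absolute, though large.  In contrast, buying a cheapest team, as
 VCG does, can be a linear factor from optimal for i.i.d.\ regular
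 costs, and without regularity no truthful auction is within a
 constant factor for all i.i.d.\ distributions.
\end{abstract}

A seller who knows nothing about the distribution of her customers'
values can still come within a constant factor of the optimal revenue
under very general feasibility constraints.  \citet{HY11} proved this
for every downward-closed permutation environment, with revenue
measured against an envy-free benchmark.  We ask whether a buyer can
do as well.  The buyer must hire a team, such as a path in a network,
a cut, or a set cover, and she wants to minimize her total payment.

There are $n\geq 2$ agents and $n$ roles.  A family $\feas$ of
nonempty sets of roles lists the feasible teams.  It is
\emph{upward-closed}, meaning that the buyer may hire more agents than
she needs, and \emph{monopoly-free}, meaning that any $n-1$ roles form
a feasible team.  The sets of agents that can be left unhired thus
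form a downward-closed set system.  In the \emph{permutation
environment} the agents are matched to the roles by a uniformly random
bijection $\pi$, which is public.  Each agent has a private cost of
being hired.  For the analysis we number the agents so that the costs
$\costs$ satisfy $0<c_1\leq\dots\leq c_n$.

An allocation $\allocs\in[0,1]^n$ is feasible if some randomized rule
picks a feasible team for every $\pi$ and includes agent $k$ with
overall probability $x_k$.  The feasible allocations are closed under
permuting and raising coordinates.  If $x_1\geq\dots\geq x_n=0$, then
the payments $p_j=\sum_{j\leq k<n}(x_k-x_{k+1})\,c_{k+1}$ are
envy-free.  They are also the truthful payments of the rank-based
auction that hires the $k$th lowest bidder with probability $x_k$.
Our \emph{envy-free benchmark} is the total payment of the best such
auction, chosen with knowledge of $\costs$:\footnote{The price
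 $c_{k+1}$ plays the part that lowering the highest value plays in the
 seller's benchmark.  Payments based on $c_k$ are envy-free too, but
 cannot be approximated.  Suppose one of two agents with costs $(z,1)$
 must be hired.  An auction that always pays at most $Cz$ hires the
 first agent with probability at least $1/2$ when $z=1/(2C)$.  If it
 is truthful, her payment then stays bounded away from zero as
 $z\to0$.}
\[
 \EFP(\costs)=\min\Big\{\sum_{k=1}^{n-1}(x_k-x_{k+1})\,k\,c_{k+1}
 \;:\;\allocs\text{ feasible},\ x_1\geq\dots\geq x_n=0\Big\}.
\]
For example, when any single agent is a feasible team, $\EFP(\costs)$
is the Vickrey payment $c_2$.  We show that this benchmark can be
approximated within a constant in every monopoly-free upward-closed
permutation environment (Theorem~\ref{t:free}).  We also show that,
for i.i.d.\ regular costs, its expectation is at most a constant times
the Bayesian optimal payment.  One auction is therefore approximately
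optimal for all of these priors at once (Theorem~\ref{t:bayes}), that
is, it is prior-independent in the sense of \citet{DRY10}.

Payments for teams have mainly been studied under the name of
\emph{frugality} \citep{AT07,T03,KKT05}.  There the comparison is to
the cost of a rival team or to a full-information equilibrium.  Optimal
or nearly optimal auctions are known for particular set systems
\citep{CEGP10,KSM10}, but the best ratio is linear in $n$ already for
two parallel paths \citep{ESS04,KKT05}.  Those lower bounds do not
apply to $\EFP$, which includes information rents.  With a known prior,
optimal auctions follow from \citet{M81}; see \citet{ESS04} for paths
and \citet{MS13} for correlated costs.  \citet{JS13} analyze the VCG
payment for uniform costs.  \citet{CFHK08} give prior-free procurement
auctions for a buyer who chooses how many matroid bases to purchase.
We know of no earlier prior-free or prior-independent constant
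approximation for a buyer who must hire a team from a general set
system.

For the seller, the biased sampling profit extraction auction of
\citet{HH12b} is an $11$-approximation, and variants of it achieve
$7.5$ \citep{DHH13} and $6.51$ \citep{CGL15}.  These auctions set
aside a sample of the agents, and their profit extractor turns
everyone away when the sample is misleading.  A buyer can do neither.
On two parallel paths, setting aside two agents may leave no path at
all.  Moreover, a failure costs the seller only the revenue of that
run, while it may cost the buyer an arbitrary multiple of the
benchmark.

Our auction keeps three ideas from the seller's problem.  It uses
empirical virtual values, as in \citet{HY11}.  It attaches weights to
ranks, as in the profit extractor of \citet{HH12a} and, for welfare,
the symmetric reduction of \citet{HWZ11}.  It rounds statistics at
random, as in the consensus estimates of \citet{GH03} and
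\citet{HH12a}.  The resulting selection rule is not monotone, so we
also hire each agent who would have been selected at some higher bid
(cf.\ the threshold mechanisms for covering of \citealp{MS12}).  The
work lies in bounding the cost of these extra hires, since each
possible higher bid may lead to an unrelated team.  We do so by
rounding the number of agents of each weight with a precision that
depends on a trial budget: the smaller a weight is relative to the
budget, the less likely it is that one agent of that weight changes
the rounded counts.

We begin with the weights.  Given bids $\bids$, the \emph{class} of
agent $j$ is $\lceil\log_2 b_j\rceil$.  Let $n_\ell$ be the number of
agents of class $\ell$, and let $N_\ell$ be the number of class at
most $\ell$.  Offering the price $2^\ell$ to everyone would cost
$A_\ell=2^\ell N_\ell$; note that $A_{\ell+1}\geq2A_\ell$.  A nonempty
class, and each agent in it, has \emph{virtual cost} and \emph{level}
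\[
 \psi_\ell=A_\ell/n_\ell
 \qquad\text{and}\qquad
 t_\ell=\lfloor\log_2\psi_\ell+U\rfloor,
\]
where $U$ is uniform on $[0,1)$ and shared by all classes.  An agent
of level $t$ has \emph{weight} $2^t$.  Thus $t_\ell\geq\ell$ and
$\psi_\ell/2<2^{t_\ell}<2\psi_\ell$, and two classes of the same level
have virtual costs within a factor of two.  Levels need not increase
with classes.  They are stable because of the following standard
fact, which we use together with the bound
$\log_2\frac{m}{m-1}\leq\frac2m$ for $m\geq2$.

\begin{lemma}[\citealp{GH03}]
\label{l:consensus}
 For any reals $a$ and $a'$,
 $\prob{\lfloor a+U\rfloor\neq\lfloor a'+U\rfloor}\leq|a-a'|$.
\end{lemma}

Rank the agents by increasing level, breaking ties by a uniformly
random order $\tau$.  Let $M_t$ be the number of agents of level at
most $t$, so that level $t$ occupies the ranks in $(M_{t-1},M_t]$.
Let $\rho=\rho(\bids)$ be the bijection that maps each rank to the
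role of the agent who holds it.

Let $\alg$ be any deterministic algorithm that, given positive weights
on the roles, returns a feasible team whose weight is at most
$\alpha\geq1$ times the minimum.  It need not be monotone.  Put
$L=\lceil\log_2n\rceil$.  For $d=1,\dots,L$ let
$g_d=\lceil2^{d/2}\rceil$ and draw $\sigma_d$ uniformly from
$\{0,\dots,g_d-1\}$.  The coins $U$, $\tau$, and
$\sigma=(\sigma_1,\dots,\sigma_L)$ are independent of each other and
of $\pi$.  Consequently, for any fixed bids, $\rho(\bids)$ is uniformly
distributed and independent of the coins.

\begin{definition}[Trial with budget $2^s$]
\label{d:trial}
 For an integer $s$, \emph{trial $s$} on bids $\bids$ is the following.
 \begin{enumerate}
  \item For $d=1,\dots,L$, let $\widehat M_{s-d}$ be the largest integer
   that is at most $M_{s-d}$ and congruent to $\sigma_d$ modulo $g_d$.
  \item Give rank $k$ the \emph{surrogate weight}
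   \[
    w_k=2^{s-L}+\sum_{d=1}^{L}2^{s-d}\,\ind{k>\widehat M_{s-d}}
        +5\alpha2^s\,\ind{k>M_s}.
   \]
  \item Run $\alg$ with weight $w_k$ on role $\rho(k)$.  The trial
   \emph{succeeds} if the returned team has surrogate weight at most
   $5\alpha2^s$.  Let $T_s(\bids)$ be the set of agents in this team if
   the trial succeeds, and the empty set otherwise.
 \end{enumerate}
\end{definition}

\begin{lemma}
\label{l:trial}
 For all bids, coins, and permutations:
 \begin{enumerate}
  \item\label{l:trial-sound} $T_s(\bids)$ contains only agents of level
   at most $s$, and its weight is at most $5\alpha2^s$.
  \item\label{l:trial-complete} If some feasible team has weight at most
   $2^s$, then trial $s$ succeeds.
 \end{enumerate}
\end{lemma}

\begin{proof}
 A rank of level above $s$ has surrogate weight above $5\alpha2^s$, so
 a successful trial does not use it.  A rank $k$ of level $t\leq s$ has
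 $w_k\geq2^t$.  This is clear if $t\leq s-L$.  Otherwise
 $k>M_u\geq\widehat M_u$ for $s-L\leq u<t$, and so
 $w_k\geq2^{s-L}+\sum_{u=s-L}^{t-1}2^u=2^t$.  This proves
 part~\ref{l:trial-sound}.

 A team of weight at most $2^s$ has no agent of level above $s$.  The
 terms $2^{s-L}$ contribute at most $2^s$ to its surrogate weight.  If
 the counts were not rounded, the middle terms would contribute at most
 the weight of the team.  Rounding switches on the $d$th indicator for
 at most $g_d-1<2^{d/2}$ further ranks.  The surrogate weight of the
 team is therefore at most $2^s(2+\sum_{d\geq1}2^{-d/2})<5\cdot2^s$, and
 part~\ref{l:trial-complete} follows from the guarantee of $\alg$.
\end{proof}

By the lemma, trials below the lowest level fail and all sufficiently
large trials succeed.  Let $T(\bids)$ be the team $T_s(\bids)$ of the
least successful trial.  We can now state the auction.

\begin{definition}[$\CBP$]
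\label{d:cbp}
 The \emph{consensus budget procurement} auction is the following.
 \begin{enumerate}
  \item Draw the coins $U$, $\tau$, and $\sigma$ once, and use them in
   every evaluation of $T$.
  \item For each agent $i$, let $P_i$ be the largest number $2^\ell$,
   $\ell\in\mathbb Z$, such that $i\in T(2^\ell,\bids_{-i})$.  Let
   $P_i=0$ if there is none.
  \item Hire each agent $i$ with $b_i\leq P_i$ and pay her $P_i$.
 \end{enumerate}
\end{definition}

\begin{lemma}[Incentive Compatibility]
\label{l:IC}
 For every permutation and every outcome of the coins, $\CBP$ is well
 defined, truthful, and individually rational, and it hires a feasible
 team.  It can be run with $O(n\log^2(n\,b_{\max}/b_{\min}))$ calls to
 $\alg$.
\end{lemma}

\begin{proof}
 Let $h$ be the highest class in $\bids_{-i}$, and let $i$ bid $2^\ell$
 with $\ell>h$.  The other agents form a feasible team of weight at most
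 $\sum_{h'\leq h}2A_{h'}\leq4n2^h$, so trial $h+L+2$ succeeds.  Agent
 $i$ has level at least $\ell$, so she is selected only if
 $\ell\leq h+L+2$.  Hence $P_i$ is well defined.  It does not depend on
 $b_i$, which gives truthfulness and individual rationality.

 The team $T(\bids)$ depends on the bids only through their classes.
 Each $i\in T(\bids)$ therefore has $P_i\geq b_i$.  The hired set
 contains $T(\bids)$ and is feasible by upward closure.  Finally, the
 outcome for $i$ is determined by the values of $\ell$ between her own
 class and $h+L+2$.  There are $O(\log(n\,b_{\max}/b_{\min}))$ of these,
 and the same bound holds for the number of trials that each requires.
\end{proof}

We turn to the payment.  Fix $\costs$.  From now on $n_\ell$, $N_\ell$,
$A_\ell$, $\psi_\ell$, $t_\ell$, and $M_t$ refer to this profile, and
$\psi(j)$ is the virtual cost of agent $j$ in it.  For $i\leq N_\ell$
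let $\dev=(2^\ell,\costs_{-i})$.  An agent who is hired at price
$2^\ell$ satisfies $i\leq N_\ell$ and $i\in T(\dev)$.  The total
payment $\CBP(\costs)$ thus obeys
\begin{equation}
\label{e:payment}
 \expect{\CBP(\costs)}\leq
 \sum_\ell2^\ell\sum_{i\leq N_\ell}\prob{i\in T(\dev)}.
\end{equation}
The next lemma bounds the budgets that are reached on all of these
profiles by a single function of the bijection from ranks to roles.

\begin{lemma}
\label{l:budget}
 There is a function $W$ on bijections from ranks to roles such that
 $\expect{W(\rho)}\leq24\EFP(\costs)$ for uniform $\rho$ and, for all
 $\ell$ and $i\leq N_\ell$, the least successful trial $s$ on $\dev$
 satisfies $2^s<2W(\rho(\dev))$.
\end{lemma}

\begin{proof}
 Sort the agents' virtual costs as $\psi^{(1)}\leq\dots\leq\psi^{(n)}$
 and define
 \[
  W(\rho)=\min\Big\{\sum_{k\in S}4\psi^{(k+1)}\;:\;
  S\subseteq\{1,\dots,n-1\},\ \rho(S)\in\feas\Big\}.
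 \]
 In passing from $\costs$ to $\dev$, no cumulative count $N_h$ rises.
 The class of an agent $j\neq i$ loses at most one member and still
 contains $j$.  Her virtual cost therefore at most doubles, and her
 weight is at most $4\psi(j)$.  It follows that for $k<n$ the $k$th
 smallest weight in $\dev$ is at most $4\psi^{(k+1)}$.  So some feasible
 team has weight at most $W(\rho(\dev))$.  As trial $s-1$ fails,
 Lemma~\ref{l:trial} gives $2^{s-1}<W(\rho(\dev))$.

 To bound the expectation, let agent $k+1$ have class $h$ and put
 $m=k+1-N_{h-1}\leq n_h$.  Then $mN_h/n_h\leq m+N_{h-1}=k+1$, and so
 \[
  \sum_{j=1}^{k}\psi^{(j+1)}\leq\sum_{j=1}^{k+1}\psi(j)
  \leq\sum_{h'<h}A_{h'}+\frac{m\,2^hN_h}{n_h}
  \leq(2k+1)\,2^h\leq6k\,c_{k+1}.
 \]
 Let $\allocs$ attain $\EFP(\costs)$.  The rule that implements
 $\allocs$, applied to $\rho$, yields a candidate for $S$ that contains
 $k$ with probability $x_k$.  Hence
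 \[
  \expect{W(\rho)}\leq4\sum_{k<n}x_k\psi^{(k+1)}
  =4\sum_{k<n}(x_k-x_{k+1})\sum_{j=1}^{k}\psi^{(j+1)}
  \leq24\EFP(\costs).\qedhere
 \]
\end{proof}

The main step is to show that one trial accounts for only $O(\alpha)$
times its budget in \eqref{e:payment}, summed over all prices.  This
remains true after conditioning on any event about $\rho$.

\begin{lemma}
\label{l:onetrial}
 For any integer $s$ and any nonempty set $\event$ of bijections from
 ranks to roles,
 \[
  \sum_\ell2^\ell\sum_{i\leq N_\ell}
  \prob{i\in T_s(\dev)\mid\rho(\dev)\in\event}\leq3100\,\alpha\,2^s.
 \]
\end{lemma}

\begin{proof}
 Write $\Gamma=2^s$.  The ranks that trial $s$ selects depend only on
 the surrogate weights $\wts$ and on $\rho$.  Let $y_k(\wts)$ be the
 probability, for $\rho$ uniform on $\event$, that the trial succeeds
 and selects rank $k$.  Given $U$ and $\sigma$, define the
 \emph{spending} of $\costs$ on level $t$ as
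 \[
  S_t=2^t\sum_{M_{t-1}<k\leq M_t}y_k(\wts).
 \]
 By Lemma~\ref{l:trial}, $S_t=0$ for $t>s$ and
 $\sum_tS_t\leq5\alpha\Gamma$.  We write $S'_t$, $M'_t$, and $\wts'$ for
 the same quantities on $\dev$; the same two facts hold for $S'$.

 In $\dev$, let $t$ be the level of agent $i$, let $m'$ be the number of
 agents of that level, and let $n'\in\{n_\ell,n_\ell+1\}$ be the size of
 her class.  Then $n'\leq m'$, and her virtual cost is
 $A_\ell/n'<2^{t+1}$.  Conditioning on $\rho(\dev)\in\event$ does not
 affect the coins, and $\tau$ makes her rank uniform within her level.
 Therefore
 \begin{equation}
 \label{e:share}
  Q_{i,\ell}:=A_\ell\cdot
  \prob{i\in T_s(\dev)\mid\rho(\dev)\in\event,\,U,\,\sigma}
  =\frac{A_\ell\,S'_t}{2^t\,m'}
  \leq\frac{2n'}{m'}\,S'_t\leq10\alpha\Gamma.
 \end{equation}
 The sum in the lemma equals $\sum_\ell\expect{Q_{i,\ell}}$, where
 $\ell$ ranges over the integers with $N_\ell\geq1$ and $i$ is uniform
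 on $\{1,\dots,N_\ell\}$.  Call the deviation \emph{calm} if
 $n_\ell\geq1$ and $t=t_\ell$.  This depends on $\ell$, $i$, and $U$,
 but not on $\sigma$.

 Consider first the deviations that are not calm.  They have
 $n'=n_\ell+1$.  Their probability is at most $2/(n_\ell+1)$, trivially
 if $n_\ell=0$ and by Lemma~\ref{l:consensus} otherwise.  They
 contribute only if $t\leq s$, which requires
 $A_\ell/(n_\ell+1)<2\Gamma$, and then their probability is at most
 $4\Gamma/A_\ell$.  By \eqref{e:share} and $Q_{i,\ell}\leq A_\ell$,
 their total contribution is at most
 \begin{equation}
 \label{e:notcalm}
  \sum_\ell\min\big\{A_\ell,\ 40\alpha\Gamma^2/A_\ell\big\}
  \leq4\sqrt{40\alpha}\;\Gamma\leq26\,\alpha\Gamma,
 \end{equation}
 where we used $A_{\ell+1}\geq2A_\ell$.

 Now consider a calm deviation with $t\leq s$.  We compare $S'_t$ with
 $S_t$.  Let
 \[
  \Delta=\sum_{u\leq s}|M_u-M'_u|\,2^{(u-s)/2}.
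 \]
 The $d$th rounded count differs between the two profiles with
 probability at most $|M_{s-d}-M'_{s-d}|/g_d$ over $\sigma$.  Taking
 $M_s$ into account as well,
 $\prob[\sigma]{\wts\neq\wts'}\leq\Delta$.  If $\wts\neq\wts'$ we use
 $S'_t\leq5\alpha\Gamma$.  If $\wts=\wts'$, only the range of ranks of
 level $t$ has changed, and
 \[
  S'_t\leq S_t+2^t\big(|M_t-M'_t|+|M_{t-1}-M'_{t-1}|\big)
  \leq S_t+\sqrt2\,\Gamma\Delta.
 \]
 Hence
 $\expect[\sigma]{S'_t}\leq\expect[\sigma]{S_t}+(5\alpha+\sqrt2)\Gamma\Delta$.

 An agent who moves between levels $a<a'$, in either direction, affects
 $M_u$ only for $u<a'$.  She therefore adds at most
 $(\sqrt2+1)\sqrt{2^{a'}/\Gamma}$ to $\Delta$.  In a calm deviation, all
 agents whose class in $\costs$ is at least $\ell$ keep their levels.
 An agent $j\neq i$ has weight at most $4\psi(j)$ in both profiles, as
 in the proof of Lemma~\ref{l:budget}.  Agent $i$ moves from a weight of
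 at most $2\psi(i)$ to the weight $2^t$.  For every $i$ and $U$, calm or
 not, define
 \[
  R=\ind{i\leq N_{\ell-1}}\sqrt{2\psi(i)/\Gamma}
   +\sum_{j\leq N_{\ell-1},\,j\neq i}
    \ind{j\text{ changes level}}\sqrt{4\psi(j)/\Gamma}.
 \]
 Since $(5+\sqrt2)(\sqrt2+1)<16$, a calm deviation with $t\leq s$
 satisfies
 \begin{equation}
 \label{e:stable}
  \expect[\sigma]{S'_t}\leq\expect[\sigma]{S_t}
  +16\alpha\Gamma\big(2^{(t-s)/2}+R\big).
 \end{equation}

 To bound $R$, take a nonempty class $h<\ell$.  If $i>N_h$, its virtual
 cost is unchanged.  If $i\leq N_{h-1}$, its virtual cost is multiplied
 by $(N_h-1)/N_h$.  If $i$ is in the class and is not its only member,
 its virtual cost is multiplied by a factor between $1$ and
 $n_h/(n_h-1)$.  By Lemma~\ref{l:consensus}, the members other than $i$
 change level with probability, over $i$ and $U$, at most
 \[
  \frac{N_{h-1}}{N_\ell}\cdot\frac2{N_h}
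  +\frac{n_h}{N_\ell}\cdot\frac2{n_h}\leq\frac4{N_\ell}.
 \]
 Because $n_h\sqrt{\psi_h}=\sqrt{n_hN_h2^h}\leq N_\ell\,2^{h/2}$, this
 gives
 \begin{equation}
 \label{e:R}
  \expect{R}\leq(8+\sqrt2)\sum_{h<\ell}2^{(h-s)/2}
  \leq23\cdot2^{(\ell-s)/2}.
 \end{equation}

 Many classes may share a level, and we must not charge its spending in
 full to each of them.  Fix $U$ and a nonempty class $\ell$, and let $h$
 be the highest nonempty class with $t_h=t_\ell$.  Then
 $n_\ell/n_h=(A_\ell/A_h)(\psi_h/\psi_\ell)\leq2\cdot2^{\ell-h}$.  A
 calm deviation has $n'\leq2n_\ell$ and $m'\geq n_h$, so
 \[
  n'/m'\leq r_\ell:=\min\{1,\ 4\cdot2^{\ell-h}\}.
 \]
 The numbers $r_\ell$ do not depend on $i$ or $\sigma$, and they sum to
 at most $4$ over the classes of any one level.

 We now substitute \eqref{e:stable} into \eqref{e:share}.  For the term
 $R$ we use $n'/m'\leq1$ and the fact that $t_\ell\leq s$ implies
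 $\ell\leq s$.  For the other terms we use $n'/m'\leq r_\ell$.  By
 \eqref{e:R} and $\sum_{d\geq0}2^{-d/2}<3.5$, the calm deviations
 contribute at most
 \begin{align*}
  &8\sum_{t\leq s}\Big(\expect{S_t}+16\alpha\Gamma\,2^{(t-s)/2}\Big)
   +32\alpha\Gamma\sum_{\ell\leq s}23\cdot2^{(\ell-s)/2}\\
  &\qquad\leq\big(8\,(5+56)+2576\big)\,\alpha\Gamma=3064\,\alpha\Gamma.
 \end{align*}
 Adding \eqref{e:notcalm} completes the proof.
\end{proof}

\begin{theorem}
\label{t:free}
 In any monopoly-free upward-closed permutation environment, with any
 $\alpha$-approximation algorithm $\alg$, the auction $\CBP$ is
 universally truthful and individually rational and always hires a
 feasible team.  For all positive costs,\footnote{No attempt has been
 made to optimize the constants.}
 \[
  \expect{\CBP(\costs)}\leq3\cdot10^5\,\alpha\cdot\EFP(\costs).
 \]
\end{theorem}

\begin{proof}
 The first statement is Lemma~\ref{l:IC}.  Let
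 $\event_s=\{\rho:2^s<2W(\rho)\}$.  By Lemma~\ref{l:budget}, if
 $i\in T(\dev)$ then for some $s$ we have both $i\in T_s(\dev)$ and
 $\rho(\dev)\in\event_s$.  Each $\rho(\dev)$ is uniform.  So
 \eqref{e:payment} and Lemma~\ref{l:onetrial} give
 \[
  \expect{\CBP(\costs)}\leq3100\,\alpha\sum_s2^s\,\prob{2^s<2W(\rho)}
  \leq3100\,\alpha\cdot4\,\expect{W(\rho)}.
 \]
 By Lemma~\ref{l:budget} this is at most
 $297600\,\alpha\cdot\EFP(\costs)$.
\end{proof}

We next compare the benchmark with the Bayesian optimum.  Fix the set
system and let the costs of its roles be i.i.d.\ from a distribution
$F$ on the positive reals.  Given the sorted costs, their assignment
to the roles is uniform, so Theorem~\ref{t:free} applies with no
further permutation.  Write each cost as $c(q)$, where $c(\cdot)$ is
the nondecreasing quantile function of $F$ and $q$ is uniform on
$(0,1)$.  The distribution is \emph{regular} if $q\,c(q)$ is convex.
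In this case $q\,c(q)=\int_0^q\varphi$ for a positive nondecreasing
function $\varphi$.  When $F$ has a positive density $f$ on an
interval, this is the usual condition that $z+F(z)/f(z)$ is
nondecreasing.  We impose no condition on the tails.  Let $\OPT(F)$ be
the least expected payment of a Bayesian incentive compatible, interim
individually rational auction that knows $F$ and always hires a
feasible team.  We use Myerson's theorem in its quantile form.

\begin{lemma}[\citealp{M81,BR89}]
\label{l:myerson}
 For i.i.d.\ costs from a regular distribution $F$, the expected
 payment of a Bayesian incentive compatible, interim individually
 rational auction is at least the expected sum of $\varphi$ over the
 quantiles of the agents it hires.  Moreover, $\OPT(F)$ is the expected
 minimum of this sum over feasible teams.
\end{lemma}

The optimal payment may come almost entirely from very unlikely
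profiles, so it is not enough to show that the empirical distribution
is usually close to $F$.  We use the following facts about order
statistics.  Let $q_1<\dots<q_n$ be the sorted quantiles, and set
$q_k=1$ for $k>n$.

\begin{lemma}
\label{l:order}
 Fix $\theta\in[0,1]$ and let $K$ be the number of agents of quantile
 at most $\theta$.  Let $X_m=K(1-\theta/q_{K+m})$ for $m\geq1$, and let
 $D=\max_{m\geq1}\big(X_m-3(m-1)\big)$.
 \begin{enumerate}
  \item\label{l:order-first} For $k\geq1$,
   $\expect{X_1\ind{K=k}}\leq\prob{K=k-1}$.
  \item\label{l:order-max} $\expect{D}\leq3$, and $\expect{D\mid K}$ is
   nondecreasing in $K$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 If $\theta\in\{0,1\}$ then every $X_m$ is zero, so assume
 $0<\theta<1$.  Let $\xi_m=(q_{K+m}-\theta)/\theta$, so that
 $X_m=K\xi_m/(1+\xi_m)$.  Given $K=k$, the quantiles above $\theta$ are
 $n-k$ independent uniform points of $(\theta,1)$.  The moments of the
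 beta distribution give, for integers $p\geq0$,
 \[
  \expect{\xi_m^p\mid K=k}\leq\Big(\frac{1-\theta}{\theta}\Big)^p\,
  \prod_{j=0}^{p-1}\frac{m+j}{n-k+1+j}.
 \]
 (This is an equality for $m\leq n-k$.  For larger $m$ we have
 $q_{k+m}=1$, and the product is at least one.)  As $K$ is binomial, it
 follows for $p\leq k$ that
 \[
  \prob{K=k}\binom kp\expect{\xi_m^p\mid K=k}
  \leq\binom{m+p-1}{p}\prob{K=k-p}.
 \]
 The case $m=p=1$ gives part~\ref{l:order-first}.

 Multiplying by $2^{-p}$ and summing over $k$ and $p$ gives
 $\expect{(1+\xi_m/2)^K}\leq2^m$.  Since
 $\ln(1+\xi/2)\geq\xi/(2+2\xi)$, we obtain
 $\expect{e^{X_m/2}}\leq2^m$.  By Jensen's inequality,
 \[
  e^{\expect{D}/2}\leq\expect{e^{D/2}}
  \leq\sum_{m\geq1}2^me^{-3(m-1)/2}<4<e^{3/2}.
 \]
 Finally, couple the cases $K=k$ and $K=k+1$ by deleting a random one of
 the points above $\theta$.  No $q_{K+m}$ decreases, so neither does any
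 $X_m$ nor $D$.
\end{proof}

\begin{lemma}
\label{l:normalized}
 For any monopoly-free upward-closed set system and i.i.d.\ costs from
 any regular distribution $F$,
 $\expect{\EFP(\costs)}\leq152\OPT(F)$.
\end{lemma}

\begin{proof}
 For $t\in\mathbb Z$ let $\theta_t$ be the measure of
 $\{q:\varphi(q)\leq2^t\}$.  Let $K_t$, $X_{t,m}$, and $D_t$ be the
 variables of Lemma~\ref{l:order} for $\theta=\theta_t$.  The function
 $\tilde\varphi(q)=\sum_t2^t\,\ind{q>\theta_t}$ lies between $\varphi$
 and $2\varphi$ almost everywhere.  In this proof the agents are
 numbered by quantile, and the weight of agent $k$ is
 $\tilde\varphi(q_k)$.  Let $V$ be the least weight of a feasible team,
 and let $H_t$ be the event that $V>2^t$.  Then
 \begin{equation}
 \label{e:V}
  \expect{V}\leq2\OPT(F)
  \qquad\text{and}\qquad
  \sum_t2^t\,\prob{H_t}\leq2\,\expect{V}.
 \end{equation}

 We first condition on $\quants=(q_1,\dots,q_n)$, which leaves $\pi$
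 uniform.  For $1\leq k\leq n$ define
 \[
  Y_k=\sum_{t:K_t<k}2^t\,k\Big(1-\frac{\theta_t}{q_{k+1}}\Big),
  \qquad\text{and for $k<n$,}\qquad
  Z_k=\sum_{t:K_t=k}2^tX_{t,1},\quad B_k=Y_k+Z_k.
 \]
 Then $B_k=\frac{k}{q_{k+1}}\int_0^{q_{k+1}}\tilde\varphi\geq k\,c_{k+1}$.
 With $B_0=0$, a comparison of terms shows that $B_{k-1}\leq Y_k$.  In
 particular $B_k$ is nondecreasing in $k$.  Call $k$ \emph{steep} if
 $k=n$ or $Z_k>Y_k$.  A steep $k<n$ has $B_k\geq2B_{k-1}$, and so
 \begin{equation}
 \label{e:steep}
  \sum_{k\leq j,\ k\text{ steep}}B_{k-1}\leq2B_{j-1}\leq2Y_j
  \qquad\text{for all }j\leq n.
 \end{equation}

 Let $S$ be a feasible team of least weight, chosen uniformly among
 such teams, and let $\allocs$ be its allocation.  Agents of equal
 weight have equal allocations by symmetry.  A lighter agent cannot have
 a smaller allocation than a heavier one, since exchanging the two
 coordinates would lower the expected weight.  So
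 $a_k=x_k-x_{k+1}\geq0$ for all $k$, where $x_{n+1}=0$.  Let
 $\kappa=\max S$, and let $\beta$ be the least $k$ for which the agents
 $1,\dots,k$ form a feasible team.  Then $\beta\leq\kappa$ and
 $1\leq\beta<n$, and $\beta$ depends only on $\pi$.

 Modify $S$ as follows.  If $\kappa$ is steep and $\beta<\kappa$, let
 $S'=\{1,\dots,\kappa-1\}$; otherwise let $S'=S$.  The team $S'$ is
 feasible and never contains agent $n$.  For steep $k<n$, the
 probability that $S'=S$ and $k\in S$ is at most
 \[
  e_k=\prob{\beta=k}+\prob{\kappa>k\mid\quants}.
 \]
 Place a mass $a_k$ on each $k$ that is not steep, a mass $e_k$ on each
 steep $k<n$, and a mass $2x_k$ on $k-1$ for each steep $k$.  For
 $1\leq j<n$ let $x'_j$ be the total mass on indices $j$ and above, and
 let $x'_n=0$.  Since $2x_k\geq a_k+x_k$,
 \[
  x'_j\;\geq\sum_{k>j,\ k\text{ steep}}x_k\;+\;
  \begin{cases}
   x_j&\text{if $j$ is not steep,}\\
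   e_j&\text{if $j$ is steep.}
  \end{cases}
 \]
 The right-hand side is at least the probability that $j\in S'$.  The
 allocation with coordinates $\min\{1,x'_j\}$ is thus feasible and
 nonincreasing, and its last coordinate is zero.  Therefore
 \begin{align*}
  \EFP(\costs)&\leq\sum_{j<n}x'_j\,(B_j-B_{j-1})\\
  &=\sum_{k\text{ not steep}}a_kB_k+\sum_{k<n\text{ steep}}e_kB_k
    +\sum_{k\text{ steep}}2x_kB_{k-1}
  \;\leq\;6\sum_{k\leq n}a_kY_k+2\sum_{k<n\text{ steep}}e_kZ_k.
 \end{align*}
 The last step uses $B_k\leq2Y_k$ in the first sum, $B_k\leq2Z_k$ in the
 second, and $x_k=\sum_{j\geq k}a_j$ with \eqref{e:steep} in the third.

 For $k>K_t$ and $m=k-K_t+1$ we have
 $k(1-\theta_t/q_{k+1})\leq X_{t,m}+(m-1)\leq D_t+4(k-K_t)$.  Also,
 $\sum_{t:K_t<k}2^t(k-K_t)$ is the total weight of the agents
 $1,\dots,k$.  Hence
 \[
  \sum_{k\leq n}a_kY_k\leq4\,\expect{V\mid\quants}
  +\sum_t2^tD_t\,x_{K_t+1}.
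 \]
 Each agent after the first $K_t$ has weight above $2^t$.  So
 $x_{K_t+1}\leq\prob{\kappa>K_t\mid\quants}\leq\prob{H_t\mid\quants}$.
 Using $X_{t,1}\leq D_t$ and removing the conditioning, we arrive at
 \begin{equation}
 \label{e:three}
  \expect{\EFP(\costs)}\leq24\,\expect{V}
  +8\sum_t2^t\,\expect{D_t\ind{H_t}}
  +2\sum_t2^t\,\expect{X_{t,1}\ind{\beta=K_t}}.
 \end{equation}

 The event $H_t$ is determined by the roles and quantiles of the first
 $K_t$ agents.  Given $K_t$, it is therefore independent of $D_t$.
 Given $K_t$, these agents hold a uniformly random set of roles and have
 independent uniform quantiles below $\theta_t$.  Adding one more such
 agent cannot destroy a team of weight at most $2^t$, so
 $\prob{H_t\mid K_t}$ is nonincreasing in $K_t$.  A nondecreasing and a
 nonincreasing function of one random variable are negatively
 correlated.  Part~\ref{l:order-max} of Lemma~\ref{l:order} thus gives
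 $\expect{D_t\ind{H_t}}\leq3\,\prob{H_t}$.

 Since $\beta$ is independent of $\quants$,
 part~\ref{l:order-first} of that lemma gives
 \[
  \expect{X_{t,1}\ind{\beta=K_t}}\leq\prob{\beta=K_t+1}\leq\prob{H_t};
 \]
 indeed, if $\beta>K_t$ then every feasible team has an agent of weight
 above $2^t$.  By \eqref{e:V} and \eqref{e:three},
 $\expect{\EFP(\costs)}\leq(24+2\cdot26)\,\expect{V}\leq152\OPT(F)$.
\end{proof}

\begin{theorem}
\label{t:bayes}
 There is an absolute constant $C$ such that, for every monopoly-free
 upward-closed set system, every $\alpha$-approximation algorithm for
 it, and i.i.d.\ positive costs from every regular distribution $F$, the
 expected payment of $\CBP$ is at most $C\alpha\cdot\OPT(F)$.
\end{theorem}

\begin{proof}
 Apply Theorem~\ref{t:free} conditionally on the sorted costs, and then
 Lemma~\ref{l:normalized}.
\end{proof}

In particular, the two theorems give polynomial-time constant
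approximations for monopoly-free instances of shortest path, minimum
cut, perfect matching, vertex cover, and Steiner tree.  We conclude by
showing that Theorem~\ref{t:bayes} cannot be obtained by adjusting the
payments of VCG, and that it needs regularity.

\begin{theorem}
\label{t:limits}
 The following hold for i.i.d.\ costs.
 \begin{enumerate}
  \item\label{t:limits-vcg} On two parallel paths with $m\geq4$ and $2m$
   edges, there is a regular $F$ for which every truthful, individually
   rational auction whose team always contains a cheapest path pays at
   least $\frac{m-3}{6}\OPT(F)$ in expectation.
  \item\label{t:limits-regular} For every $C\geq1$ there is an $n$ such
   that no truthful-in-expectation, individually rational auction for
   hiring one of $n$ agents pays at most $C\cdot\OPT(F)$ in expectation
   for all two-point distributions $F$.
 \end{enumerate}
\end{theorem}

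\begin{proof}
 For part~\ref{t:limits-vcg}, let $\epsilon=1/m^2$,
 $\delta=2\epsilon/m$, and $\varphi(q)=\delta+\ind{q>1-\epsilon}$.  All
 costs lie in $[\delta,\delta+\epsilon]$.  Call an agent expensive if
 her quantile exceeds $1-\epsilon$.  Consider choosing the long path
 unless it has an expensive agent.  By Lemma~\ref{l:myerson} this shows
 that $\OPT(F)\leq2m\delta+(2m\epsilon)(m\epsilon)=6\epsilon$.  With
 probability at least $m\epsilon(1-3m\epsilon)=(m-3)\epsilon$ there is
 exactly one expensive agent and she is on the short path.  The short
 path is then strictly cheaper, as $m\delta+\epsilon<2m\delta$, so she
 is hired.  By Lemma~\ref{l:myerson} the auction pays at least
 $(m-3)\epsilon$.

 For part~\ref{t:limits-regular}, given $z\in(0,1)$ let each cost be $1$
 with probability $p=z^{1/(n-1)}$ and $z$ otherwise.  Hire a uniformly
 random lowest bidder.  Pay her $1$ if nobody bids $z$, pay her
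 $z+(1-z)/n$ if only she does, and pay her $z$ otherwise.  This is
 truthful on the support, so $\OPT(F)\leq z+(1-p)p^{n-1}+p^n=2z$.

 Suppose that some auction is a $C$-approximation for all $z$.  Let
 $P(z)$ be its expected payment when one uniformly random agent has cost
 $z$ and the rest have cost $1$.  Such profiles have probability
 $n(1-p)z$, and $n(1-p)\to\ln(1/z)$ as $n\to\infty$.  So
 $P(z)\leq3C/\ln(1/z)$ once $n$ is large in terms of $z$.  Let
 $z_1=e^{-6C}$, choose $z_0\leq z_1/2$ with $3C/\ln(1/z_0)<z_1/4$, and
 take $n$ large enough for both.  Since $P(z_1)\leq1/2$, an agent of
 cost $1$ is hired with probability at most $1/2$, and so the agent who
 bids $z_1$ is hired with probability at least $1/2$.  An agent of cost
 $z_0$ can then obtain utility at least $(z_1-z_0)/2\geq z_1/4$ by
 bidding $z_1$.  Truthfulness gives $P(z_0)\geq z_1/4$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

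\bibitem[Archer and Tardos, 2007]{AT07}
Archer, A. and Tardos, \'E. (2007).
Frugal path mechanisms.
{\em ACM Transactions on Algorithms}, 3(1).

\bibitem[Bulow and Roberts, 1989]{BR89}
Bulow, J. and Roberts, J. (1989).
The simple economics of optimal auctions.
{\em Journal of Political Economy}, 97(5):1060--1090.

\bibitem[Cary et~al., 2008]{CFHK08}
Cary, M.~C., Flaxman, A.~D., Hartline, J.~D., and Karlin, A.~R. (2008).
Auctions for structured procurement.
In {\em SODA}.

\bibitem[Chen et~al., 2010]{CEGP10}
Chen, N., Elkind, E., Gravin, N., and Petrov, F. (2010).
Frugal mechanism design via spectral techniques.
In {\em FOCS}. arXiv:0912.3403.

\bibitem[Chen et~al., 2015]{CGL15}
Chen, N., Gravin, N., and Lu, P. (2015).
Competitive analysis via benchmark decomposition.
In {\em EC}. arXiv:1411.2079.

\bibitem[Devanur et~al., 2013]{DHH13}
Devanur, N.~R., Ha, B.~Q., and Hartline, J.~D. (2013).
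Prior-free auctions for budgeted agents.
In {\em EC}. arXiv:1212.5766.

\bibitem[Dhangwatnotai et~al., 2010]{DRY10}
Dhangwatnotai, P., Roughgarden, T., and Yan, Q. (2010).
Revenue maximization with a single sample.
In {\em EC}.

\bibitem[Elkind et~al., 2004]{ESS04}
Elkind, E., Sahai, A., and Steiglitz, K. (2004).
Frugality in path auctions.
In {\em SODA}.

\bibitem[Goldberg and Hartline, 2003]{GH03}
Goldberg, A.~V. and Hartline, J.~D. (2003).
Competitiveness via consensus.
In {\em SODA}.

\bibitem[Ha and Hartline, 2012a]{HH12a}
Ha, B.~Q. and Hartline, J.~D. (2012a).
Mechanism design via consensus estimates, cross checking, and profit
extraction.
In {\em SODA}. arXiv:1108.4744.

\bibitem[Ha and Hartline, 2012b]{HH12b}
Ha, B.~Q. and Hartline, J.~D. (2012b).
The biased sampling profit extraction auction.
arXiv:1206.4955.

\bibitem[Hartline and Yan, 2011]{HY11}
Hartline, J.~D. and Yan, Q. (2011).
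Envy, truth, and profit.
In {\em EC}.

\bibitem[Huang et~al., 2011]{HWZ11}
Huang, Z., Wang, L., and Zhou, Y. (2011).
Black-box reductions in mechanism design.
In {\em APPROX}.

\bibitem[Janson and Sorkin, 2013]{JS13}
Janson, S. and Sorkin, G.~B. (2013).
VCG auction mechanism cost expectations and variances.
arXiv:1310.1777.

\bibitem[Karlin et~al., 2005]{KKT05}
Karlin, A.~R., Kempe, D., and Tamir, T. (2005).
Beyond VCG: Frugality of truthful mechanisms.
In {\em FOCS}.

\bibitem[Kempe et~al., 2010]{KSM10}
Kempe, D., Salek, M., and Moore, C. (2010).
Frugal and truthful auctions for vertex covers, flows, and cuts.
In {\em FOCS}. arXiv:0912.3310.

\bibitem[Minooei and Swamy, 2012]{MS12}
Minooei, H. and Swamy, C. (2012).
Truthful mechanism design for multidimensional covering problems.
arXiv:1211.3201.

\bibitem[Minooei and Swamy, 2013]{MS13}
Minooei, H. and Swamy, C. (2013).
Near-optimal and robust mechanism design for covering problems with
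correlated players.
arXiv:1311.6883.

\bibitem[Myerson, 1981]{M81}
Myerson, R.~B. (1981).
Optimal auction design.
{\em Mathematics of Operations Research}, 6(1):58--73.

\end{thebibliography}

\end{document}
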